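# Nearly M-convex Functions on Networks: Dimension-Free Potentials and Induction with Linear Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

The potential criterion for M-convex flows and the induction of M-convex functions through networks both assume an exact exchange axiom. This paper determines, up to absolute constants, what they lose when the axiom holds for all pairs of points with an additive error $\varepsilon$. Every optimal flow has a potential that is exact on the arcs and violates each exchange condition by at most $3\varepsilon$, whatever the dimension, the capacities and the network. The same holds with error $\log 80$ for a cost function $f$ such that $e^{-f}$ satisfies the three-term Ptolemy inequality. This gives constant-factor weight splitting for Lorentzian polynomials, with respect to single exchanges. It also shows that every cycle of a complex matrix $M$ has geometric mean at most $80\max_{S\ne\emptyset}|\det M_S|^{1/|S|}$ in modulus. For a domain of diameter $r$, an induced function that avoids $-\infty$ satisfies the axiom with error $2r\varepsilon$, and error $r\varepsilon/2$ can occur. The proofs use a new way of trimming a cycle, together with Shioura's crossover.

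**Keywords:** M-convex function, valuated matroid, submodular flow, approximate exchange, Lorentzian polynomial.

## 1 Introduction

Murota's M-convex functions [10] extend the valuated matroids of Dress and Wenzel [6] to the integer lattice. Two theorems govern their behavior on networks. An M-convex function induces another one through any network [10], and an optimal flow with an M-convex cost is certified by a potential [12]. The second theorem contains Frank's weight splitting [7] and the valuated matroid intersection theorem [11].

Many natural functions, beginning with the logarithm of an ordinary determinant, obey the exchange axiom only approximately. We study two relaxations. Let $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ have a nonempty effective domain $\operatorname{dom}f$, and let $\chi_u$ be the unit vector of $u\in V$. For $\varepsilon\ge0$, we call $f$ *$\varepsilon$-M-convex* if it has the following property.

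**(M-EXC$_\varepsilon$)** If $x,y\in\operatorname{dom}f$ and $x(u)>y(u)$, then some $v$ with $x(v)<y(v)$ satisfies
$$f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v)\le f(x)+f(y)+\varepsilon .$$

The case $\varepsilon=0$ is M-convexity. For set functions, this is the logarithmic form of the approximate exchange property of Anari, Liu, Oveis Gharan, Vinzant and Vuong [1], who used it to sample from and optimize a single function.

We call $f$ *Ptolemaic* if $\omega=e^{-f}$ has the following local property.

**(PT)** For all $z\in\mathbf Z^V$ and $a,b,c,d\in V$, the numbers $\omega_{ab}=\omega(z+\chi_a+\chi_b)$ satisfy
$$\omega_{ab}\,\omega_{cd}\le\omega_{ac}\,\omega_{bd}+\omega_{ad}\,\omega_{bc}.$$

These are the three-term relations of weak matroids over the triangle hyperfield [2]. They hold when $f$ is M-convex, when $\omega$ lists the moduli of the maximal minors of a matrix, and when $\omega^2$ lists the normalized coefficients of a Lorentzian polynomial [3, 4]. They do not imply (M-EXC$_\varepsilon$) with any fixed $\varepsilon$. For example, the minors of $[I\ H]$, with $H$ a Hadamard matrix of order $n$, need $\varepsilon\ge\log n$.

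Let $G=(V,A)$ be a directed graph with weights $\gamma\in\mathbf R^A$ and with integral, possibly infinite, capacities $\underline c\le\overline c$. A *flow* is a vector $\varphi\in\mathbf Z^A$ with $\underline c\le\varphi\le\overline c$. Its boundary $\partial\varphi(v)$ is the outflow minus the inflow at $v$. The cost of $\varphi$ is
$$F(\varphi)=\langle\gamma,\varphi\rangle+f(\partial\varphi).$$
A flow is *feasible* if its cost is finite, and *optimal* if it is feasible and minimizes $F$. A potential $p\in\mathbf R^V$ *fits* $\varphi$ if every arc $a=(s,t)$ satisfies
$$\gamma(a)+p(s)-p(t)\ \begin{cases}\ge0&\text{if }\varphi(a)<\overline c(a),\\ \le0&\text{if }\varphi(a)>\underline c(a).\end{cases}$$
Put $\Delta(x;u,v)=f(x-\chi_u+\chi_v)-f(x)$. For M-convex $f$, Murota's criterion gives every optimal flow $\varphi$ a fitting potential with $\Delta(\partial\varphi;u,v)+p(u)-p(v)\ge0$ for all $u,v$.

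An improving cycle may contain arbitrarily many exchanges, so one would expect the error in this criterion to grow with the dimension. Our main result is that it does not.

**Theorem 1.1** *Let $V$ be partitioned into blocks $V_k$, and let $f(x)=\sum_kf_k(x|_{V_k})$, where $f_k$ is $\varepsilon_k$-M-convex. Put $\varepsilon(u)=\varepsilon_k$ for $u\in V_k$. Every optimal flow $\varphi$, with boundary $x$, has a fitting potential $p$ such that*
$$\Delta(x;u,v)+p(u)-p(v)\ge-3\varepsilon(u)\qquad(u,v\in V),\tag{1}$$
$$f(y)\ge f(x)+\langle p,y-x\rangle-2\sum_{u\in V}\varepsilon(u)\,|y(u)-x(u)|\qquad(y\in\mathbf Z^V).\tag{2}$$

Each block pays only for its own error. In particular, an M-convex block satisfies its optimality condition exactly, however inexact the other blocks are. The constant 3 cannot be replaced by a number below 1.

**Theorem 1.2** *If $f$ is Ptolemaic, then every optimal flow $\varphi$ has a fitting potential $p$ such that*
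$$\Delta(\partial\varphi;u,v)+p(u)-p(v)\ge-\log80\qquad(u,v\in V).$$

The hypothesis is at a threshold. If the right side of (PT) is multiplied by any fixed number greater than 1, the error can grow linearly with $|V|$.

Theorem 1.2 has two consequences that do not mention networks.

**Corollary 1.3** *Let $\sum a_\alpha z^\alpha/\alpha!$ and $\sum b_\alpha z^\alpha/\alpha!$ be Lorentzian polynomials in $n$ variables whose supports meet, and let $\alpha$ maximize $a_\alpha b_\alpha$. There are $t_1,\dots,t_n>0$ such that, for every $\beta=\alpha-\chi_i+\chi_j$,*
$$a_\beta\,t_j/t_i\le80^2a_\alpha,\qquad b_\beta\,t_i/t_j\le80^2b_\alpha .$$

**Corollary 1.4** *Let $M=(m_{ij})$ be a complex square matrix and let $\delta>0$. Suppose $|\det M_S|\le\delta^{|S|}$ for every principal submatrix $M_S$. Then there are $d_i>0$ with $|m_{ij}|\,d_j/d_i\le80\delta$ for all $i,j$. In particular,*
$$|m_{i_1i_2}m_{i_2i_3}\cdots m_{i_ki_1}|^{1/k}\le80\delta\qquad\text{for all }i_1,\dots,i_k.$$

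For the induction, partition $V$ into entrances $V^+$ and exits $V^-$, and write $(z)^\pm$ for the restrictions of a vector $z$. A function $f^+$ on $\mathbf Z^{V^+}$ induces
$$h(x)=\inf\{\langle\gamma,\varphi\rangle+f^+((\partial\varphi)^+)\mid\varphi\text{ a flow},\ (\partial\varphi)^-=x\}.$$
An interior vertex is treated as an entrance at which all points of $\operatorname{dom}f^+$ vanish. The *diameter* of a set is the largest value of $\|x-y\|_1/2$ on it.

**Theorem 1.5** *Let $f^+$ be $\varepsilon$-M-convex with a domain of finite diameter $r$. If $h$ has a nonempty domain and does not take the value $-\infty$, then $h$ is $2r\varepsilon$-M-convex.*

The loss is again independent of the network, and its order $r\varepsilon$ is best possible. For bounded domains we also obtain a duality gap of order $r\varepsilon$ and a pseudo-polynomial algorithm with additive error $5r\varepsilon$. Both errors are of optimal order, the latter among algorithms that use subexponentially many evaluations.

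The closest earlier work is that of Brown, Laddha, Pittu, Singh and Tetali [5] on one determinant under a matroid constraint. They cancel a shortest cycle whose gain exceeds $2(\ell!)^3$, where $\ell$ is its number of exchanges. In rank $r$, this leaves a factor of order $r^3$ per exchange. Theorem 1.2 makes the factor constant and needs no matrix representation. Better global ratios for determinant maximization are now known by other methods [16, 17], and we do not improve those ratios.

For real matrices, Rump [14] bounded cycle means by $3+2\sqrt2$ times the sign-real spectral radius. That radius is at least $\max_{S\neq\emptyset}|\det M_S|^{1/|S|}$, and it is $n$ times larger for the all-ones matrix. Corollary 1.4 therefore strengthens his bound, apart from the constant. Roughgarden, Talgam-Cohen and Vondrák [13] studied a different relaxation, pointwise multiplicative closeness, and showed that it destroys welfare guarantees under value queries.

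Our starting point is Shioura's proof of the exact induction theorem [15]. It uses only individual exchange inequalities and an averaging step called *crossover*, so errors can be traced through it. For Theorem 1.5 we add a penalty that keeps them from accumulating. For the potential theorems we start from cycle canceling with minimum-ratio cycles, as in [11]. The new step, called *trimming*, gives up part of the gain of such a cycle in return for a diagonally dominant set of exchanges.

Section 2 derives the potential theorems from a property of the procedure TRIM. Section 3 presents the procedure, and Section 4 analyzes it. Section 5 treats the induction, and Section 6 gives the lower bounds.

## 2 The Proof for the Potential Theorems

We treat two cases together, using a positive function $\tau$ on $V$.

- **Case E.** The function $f$ is as in Theorem 1.1, all $\varepsilon_k$ are positive, and $\tau(u)=\varepsilon(u)$. An exchange at $u$ can then be made inside the block of $u$, with error $\tau(u)$.
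- **Case P.** The function $f$ is Ptolemaic, and $\tau\equiv1$.

Fix a feasible flow $\varphi$, put $x=\partial\varphi$, and abbreviate $\Delta(x;u,v)$ to $\Delta(u,v)$. The *auxiliary graph* on $V$ has two kinds of arcs, each with a length $\ell$ and a time $\tau$.

- An arc $a=(s,t)\in A$ gives a *flow arc* $(s,t)$ of length $\gamma(a)$ if $\varphi(a)<\overline c(a)$. It gives a flow arc $(t,s)$ of length $-\gamma(a)$ if $\varphi(a)>\underline c(a)$. Flow arcs have time 0.
- A pair $u\ne v$ with $\Delta(u,v)<+\infty$ gives an *exchange arc* $(u,v)$ of length $\Delta(u,v)$ and time $\tau(u)$.

Repeated exchange shows that the coordinate sum is constant on the domain of an $\varepsilon$-M-convex function. Hence, in both cases, $\tau(u)=\tau(v)$ for every exchange arc $(u,v)$.

Suppose that no cycle of flow arcs has negative length, as is true when $\varphi$ is optimal. We can then define
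$$\lambda(\varphi)=\min\{\lambda\ge0\mid\ell(C)+\lambda\tau(C)\ge0\text{ for every directed cycle }C\}.$$
For any $\lambda\ge\lambda(\varphi)$, shortest-path distances for $\ell+\lambda\tau$ give a fitting potential with
$$\Delta(u,v)+p(u)-p(v)\ge-\lambda\tau(u)\qquad(u,v\in V).\tag{3}$$

**Theorem 2.1** *Let $\varphi$ be a feasible flow with no negative cycle of flow arcs, and let $\lambda=\lambda(\varphi)$. Suppose $\lambda>3$ in Case E and $\lambda>\log80$ in Case P. Then* TRIM *finds a cycle $D$ containing an exchange arc and a feasible flow $\varphi'$ such that*
$$F(\varphi)-F(\varphi')\ge\begin{cases}\frac12(\lambda-3)\,\tau(D)&\text{in Case E},\\[2pt](\lambda-\log80)\,\tau(D)&\text{in Case P}.\end{cases}$$

This theorem is proved in Section 4. To pass from single exchanges to arbitrary points we use the following lemma.

**Lemma 2.2** *Let $f$ be as in Theorem 1.1, and suppose $\Delta(u,v)+p(u)-p(v)\ge-\lambda\varepsilon(u)$ for all $u,v$. Then every $y$ satisfies*
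$$f(y)-f(x)-\langle p,y-x\rangle\ge-\frac{\lambda+1}2\sum_u\varepsilon(u)\,|y(u)-x(u)|.$$

**Proof.** Call the left side $g(y)$. For $y\in\operatorname{dom}f$ with $y\ne x$, choose $u$ with $x(u)>y(u)$. Exchange gives $v$ in the block of $u$ with $x(v)<y(v)$ and
$$g(y)\ge g(y+\chi_u-\chi_v)+g(x-\chi_u+\chi_v)-\varepsilon(u)\ge g(y+\chi_u-\chi_v)-(\lambda+1)\varepsilon(u).$$
Passing to $y+\chi_u-\chi_v$ lowers the weighted distance from $x$ by $2\varepsilon(u)$. The claim follows by induction on $\|y-x\|_1$. ∎

**Proof of Theorems 1.1 and 1.2.** An optimal flow cannot be improved. Theorem 2.1 therefore gives $\lambda(\varphi)\le3$ in Case E and $\lambda(\varphi)\le\log80$ in Case P. With (3), this proves Theorem 1.2, and it proves (1) when all $\varepsilon_k$ are positive.

If some $\varepsilon_k$ vanish, replace every $\varepsilon_k$ by $\varepsilon_k+\eta$ with $\eta>0$. The inequalities $\ell(C)+3\tau(C)\ge0$ persist as $\eta\to0$, so the required potential still exists. Finally, (2) follows from (1) by Lemma 2.2. ∎

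The *intersection network* on a set $E$ has vertices $e,e'$ and an arc $(e,e')$ for each $e\in E$. These arcs have weight 0 and capacities $\pm\infty$. The boundaries of flows are the vectors $(x,-x)$, and a fitting potential has $p(e)=p(e')$.

**Corollary 2.3** *For $k=1,2$, let $f_k$ be $\varepsilon_k$-M-convex on $\mathbf Z^E$ with a domain of finite diameter $r_k$. If the domains meet, then*
$$0\le\min(f_1+f_2)-\sup_p\Big\{\min_y\big(f_1(y)-\langle p,y\rangle\big)+\min_z\big(f_2(z)+\langle p,z\rangle\big)\Big\}\le4(r_1\varepsilon_1+r_2\varepsilon_2).$$

**Proof.** The left inequality follows by taking $y=z$. Reflection in the origin preserves (M-EXC$_\varepsilon$). So we can apply (2) to $f(y,z)=f_1(y)+f_2(-z)$ on the intersection network, which gives the right inequality. ∎

**Proof of Corollary 1.3.** We first recall why $\omega(\beta)=\sqrt{a_\beta}$, extended by zero, satisfies (PT); compare [1, 3]. The inequality is trivial unless its left side is positive and the two index pairs on that side are disjoint. In the remaining case $z\ge0$, and $(a_{z+\chi_i+\chi_j})_{i,j}$ is the Hessian of a quadratic derivative of a Lorentzian polynomial. It therefore has at most one positive eigenvalue [4].

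Form the $4\times4$ matrix on the four indices in (PT), allowing repetitions, and replace its nonnegative diagonal by zero. The result has trace zero and at most one positive eigenvalue, so its determinant is nonpositive. If $P,Q,R$ are the three products in (PT), this determinant is
$$-(P+Q+R)(-P+Q+R)(P-Q+R)(P+Q-R).$$
It would be positive if $P>Q+R$. This proves (PT).

Reflection preserves (PT). So does the product of two functions on disjoint sets of variables, each with a constant coordinate sum on its support. Indeed, if the four indices meet both sets and the left side is positive, then the left side equals one of the terms on the right.

Now apply Theorem 1.2 to $\omega(y,z)=\sqrt{a_y\,b_{-z}}$ on the intersection network, and put $t_i=e^{2p(i)}$. The pairs $(i,j)$ and $(j',i')$ give the two inequalities. ∎

**Proof of Corollary 1.4.** Scale $M$ so that $\delta=1$. Label the columns of $[I\ M]$ by $1,\dots,n,1',\dots,n'$. For each set $X$ of $n$ columns, let $\omega(\chi_X-\chi_{\{1,\dots,n\}})$ be the modulus of their determinant, and let $\omega$ vanish elsewhere. The three-term Plücker relations give (PT).

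Take arcs $(i',i)$ with capacity interval $[0,1]$ and weight 0. The flow supported on an index set $S$ has cost $-\log|\det M_S|\ge0$, so the zero flow is optimal. Its potential from Theorem 1.2 satisfies $p(j')\ge p(j)$. Since $\Delta(0;i,j')=-\log|m_{ij}|$, we obtain
$$|m_{ij}|\le80\,e^{p(i)-p(j')}\le80\,e^{p(i)-p(j)}.$$
Put $d_i=e^{p(i)}$. ∎

## 3 An Algorithm

The exchanges on a cycle of best ratio are individually feasible, but they may fail when performed together. The procedure cuts this cycle open and closes a suitable subpath by a single chord. The extremality of the original cycle controls the chords that point forward. The minimality of the subpath controls those that point backward.

In Case P we use the normalized Catalan numbers
$$w_d=\frac1d\binom{2d-2}{d-1}4^{1-d}\qquad(d\ge1).$$
They are nonincreasing and satisfy
$$4^{1-d}\le w_d\le1,\qquad\sum_{0<j<d}w_jw_{d-j}\le4w_d,\tag{4}$$
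where the last inequality comes from the Catalan recurrence.

**Procedure TRIM**

**Input:** a flow $\varphi$ as in Theorem 2.1, with $\lambda=\lambda(\varphi)$.

**Step T1:** Find a simple cycle $C$ with $\tau(C)>0$ and $\ell(C)+\lambda\tau(C)=0$. List its exchange arcs in cyclic order as $(u_1,v_1),\dots,(u_q,v_q)$. Put $v_0=v_q$ and $\tau_i=\tau(u_i)$. Deleting $(u_q,v_q)$ leaves a path $P$ from $v_0$ to $u_q$.

**Step T2:** Put $\theta=(\lambda+3)/6$ in Case E and $\theta=\log4$ in Case P. For a vertex $z$ of $P$, let $\pi(z)$ be the length of $P$ up to $z$ with respect to $\ell+(\lambda-\theta)\tau$. For $1\le i\le q$ and $0\le j<q$, put
$$c(i,j)=\Delta(u_i,v_j)+(\lambda-\theta)\tau_i+\pi(u_i)-\pi(v_j).$$

**Step T3:** Call a pair $(i,j)$ with $j<i$ *cheap* if
$$c(i,j)\le\begin{cases}2\theta\tau_i&\text{in Case E},\\ \log(20/w_{i-j})&\text{in Case P}.\end{cases}$$
Choose a cheap pair $(t,s)$ with $t-s$ as small as possible. Let $D$ consist of the part of $P$ from $v_s$ to $u_t$ and the exchange arc $(u_t,v_s)$.

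**Step T4:** Send one unit along each flow arc of $D$, and output the resulting flow $\varphi'$.

[End of Procedure TRIM]

As an example, take the network in the proof of Corollary 1.4 with
$$M=50\begin{pmatrix}-1&2&-1\\-1&-1&2\\2&-1&-1\end{pmatrix}.$$
At the zero flow we have $\lambda=\log100$, and $C$ uses the three entries equal to 100. Canceling $C$ is infeasible because $\det M=0$. However, $c(1,0)=-\log2$, so $(1,0)$ is cheap. The trimmed cycle selects one diagonal entry and lowers the cost by $\log50$.

For an $\varepsilon$-M-convex function with a known $\varepsilon>0$, we iterate the procedure in Case E with one block.

**Algorithm DESCENT**

**Step 0:** Start with a feasible flow $\varphi$.

**Step 1:** Replace $\varphi$ by a flow of least weight $\langle\gamma,\varphi\rangle$ with the same boundary.

**Step 2:** If $\lambda(\varphi)\le4$, output $\varphi$ and a fitting potential satisfying (3) with $\lambda=4$. Otherwise apply TRIM and go to Step 1.

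[End of Algorithm DESCENT]

## 4 Correctness and Time Complexity

### 4.1 Dominant Sets of Exchanges

In this subsection, $u_1,\dots,u_L,v_1,\dots,v_L$ are any $2L$ distinct vertices such that every $(u_i,v_i)$ is an exchange arc. Put
$$x^*=x+\sum_{i=1}^L(\chi_{v_i}-\chi_{u_i}).$$
The first lemma is a quantitative form of Murota's lemma on unique optimal matchings [11].

**Lemma 4.1** *In Case E, suppose there are real numbers $\sigma_j$ with*
$$\Delta(u_i,v_j)+\sigma_j>\Delta(u_i,v_i)+\sigma_i+\tau(u_i)\qquad(j\ne i).$$
*Then $f(x^*)-f(x)\le\sum_{i=1}^L\Delta(u_i,v_i)+\sum_{i=2}^L\tau(u_i)$.*

**Proof.** The $2L$ vertices are distinct. After adding an affine function to $f$, we may therefore assume that $f(x)=0$, that $\Delta(u_i,v_i)=0$, and that $\Delta(u_i,v_j)>\tau(u_i)$ for $j\ne i$.

We use induction on $L$, the case $L=1$ being trivial. Put $y_j=x^*+\chi_{u_L}-\chi_{v_j}$. The induction hypothesis gives $f(y_L)\le\sum_{1<i<L}\tau(u_i)$.

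Choose $i$ minimizing $f(y_i)$. This value is finite. Apply the exchange property to $x-\chi_{u_i}+\chi_{v_i}$ and $y_i$ at the element $v_i$. The partner is either some $v_j$ with $j\ne i$, or it is $u_L$, and the latter is possible only if $i=L$. A partner $v_j$ would give
$$\Delta(u_i,v_j)+f(y_j)\le f(y_i)+\tau(u_i),$$
and hence $f(y_j)<f(y_i)$. So $i=L$ and the partner is $u_L$. The exchange inequality now reads $f(x)+f(x^*)\le f(y_L)+\tau(u_L)$, as required. ∎

The second lemma follows the classical elimination argument for diagonally dominant matrices. The point is that this argument needs nothing beyond (PT).

**Lemma 4.2** *In Case P, put $a_{ij}=e^{-\Delta(u_i,v_j)}$. Suppose there are $\sigma_j>0$ such that*
$$d_i:=a_{ii}\sigma_i-\sum_{j\ne i}a_{ij}\sigma_j>0\qquad(1\le i\le L).$$
*Then $\omega(x^*)/\omega(x)\ge a_{11}\prod_{i=2}^L(d_i/\sigma_i)$.*

**Proof.** The case $L=1$ is trivial. For $L>1$, put $x'=x-\chi_{u_1}+\chi_{v_1}$, so that $\omega(x')=a_{11}\omega(x)>0$. For $i,j\ge2$, let $a'_{ij}=\omega(x'-\chi_{u_i}+\chi_{v_j})/\omega(x')$.

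Apply (PT) at $z=x-\chi_{u_1}-\chi_{u_i}$ to the elements $u_1,u_i,v_1,v_j$. After division by $\omega(x)^2$, the three products are $a_{11}a'_{ij}$, $a_{11}a_{ij}$ and $a_{i1}a_{1j}$. Each is at most the sum of the other two, so
$$|a'_{ij}-a_{ij}|\le a_{i1}a_{1j}/a_{11}.$$
For $i\ge2$ it follows that
$$a'_{ii}\sigma_i-\sum_{j\ne1,i}a'_{ij}\sigma_j\ \ge\ d_i+a_{i1}\sigma_1-\frac{a_{i1}}{a_{11}}\sum_{j\ge2}a_{1j}\sigma_j\ \ge\ d_i .$$
In particular $a'_{22}\ge d_2/\sigma_2$. The induction hypothesis at $x'$ completes the proof. ∎

### 4.2 Correctness of the Procedure TRIM

We return to the notation of Section 3. The cycle in Step T1 exists because $\lambda>0$ is the least value for which no cycle is negative.

**Lemma 4.3** *The vertices $u_1,\dots,u_q,v_1,\dots,v_q$ are distinct.*

**Proof.** Since $C$ is simple, it suffices to exclude consecutive exchange arcs $(u,v)$ and $(v,w)$. For such arcs, with $w=u$ allowed, we have
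$$\Delta(u,w)\le\Delta(u,v)+\Delta(v,w)+\tau(v).\tag{5}$$
In Case E, exchange $x-\chi_u+\chi_v$ and $x-\chi_v+\chi_w$ at $v$. Either possible partner produces the points $x$ and $x-\chi_u+\chi_w$, which gives (5). In Case P, apply (PT) at $x-\chi_u-\chi_v$ to $v,v,u,w$. This gives (5) with $\log2<1$ in place of $\tau(v)$.

Recall that $\lambda>1$. If $w\ne u$, replacing the two arcs by $(u,w)$ produces a negative cycle for $\ell+\lambda\tau$. If $w=u$, then (5) gives $\ell(C)+\lambda\tau(C)>0$. Both are impossible. ∎

For $j<i$, let $C_{ij}$ be the part of $P$ from $v_j$ to $u_i$, closed by $(u_i,v_j)$. Its length is taken to be $+\infty$ if this exchange arc is absent.

**Lemma 4.4** *We have $c(i,i)=0$ for $0<i<q$, and*
$$c(i,j)\ge\theta(\tau_{i+1}+\dots+\tau_j)\qquad(i<j),\tag{6}$$
$$c(i,j)=\ell(C_{ij})+(\lambda-\theta)(\tau_{j+1}+\dots+\tau_i)\qquad(j<i).\tag{7}$$

**Proof.** The equalities follow from the definition of $\pi$. For (6), we may assume that $(u_i,v_j)$ is an exchange arc. Use it in place of the part of $C$ from $u_i$ to $v_j$. For $\ell+\lambda\tau$, the new cycle has nonnegative length, while $C$ has length zero. Hence
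$$\Delta(u_i,v_j)+\lambda\tau_i\ge\pi(v_j)-\pi(u_i)+\theta(\tau_i+\dots+\tau_j),$$
which is (6). ∎

**Proof of Theorem 2.1.** By (7), $c(q,0)=-\theta\tau(C)<0$, so a cheap pair exists. The flow arcs of $D$ come from distinct arcs of $G$, so $\varphi'$ respects the capacities. Its boundary is
$$x+\sum_{s\le j<t}\chi_{v_j}-\sum_{s<i\le t}\chi_{u_i}.$$
This is the point $x^*$ for the exchange arcs of $D$. We list $(u_t,v_s)$ first, followed by $(u_i,v_i)$ for $s<i<t$.

Consider the matrix $c(i,j)$ with $s<i\le t$ and $s\le j<t$. Call the entries of the listed arcs *matched*. The matrix differs from $(\Delta(u_i,v_j))$ only by row and column constants. By the choice of $(t,s)$, no other entry with $j<i$ is cheap.

*Case E.* Here $\theta>1$. Subtract $\theta\tau_t$ from column $s$. Only finite entries need to be examined, and for these $\tau(u_i)=\tau(v_j)$.

- In a row $i<t$, the matched entry is 0. Entries with $j>i$ are at least $\theta\tau_i$ by (6). Entries with $j<i$ exceeded $2\theta\tau_i$ before the subtraction, so they still exceed $\theta\tau_i$.
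- In row $t$, the matched entry is at most $\theta\tau_t$. Every other entry exceeds $2\theta\tau_t$.

Thus Lemma 4.1 applies. Using (7) and $\tau_t\le\tau(D)$, we obtain
$$\begin{aligned}F(\varphi')-F(\varphi)&\le\ell(D)+\tau(D)-\tau_t\\&\le(2\theta-1)\tau_t-(\lambda-\theta-1)\tau(D)\\&\le(3\theta-\lambda)\tau(D)=-\tfrac12(\lambda-3)\tau(D).\end{aligned}$$

*Case P.* Shift the indices so that $s=0$ and $t=L=\tau(D)$. In the matrix $e^{-c(i,j)}$, multiply column 0 by 5 and column $j>0$ by $w_j$.

In a row $i<L$, the matched entry is $w_i$. By (4) and (6), the other entries sum to at most
$$\frac{5w_i}{20}+\frac1{20}\sum_{0<j<i}w_{i-j}w_j+\sum_{j>i}4^{i-j}w_j\le\Big(\frac14+\frac15+\frac13\Big)w_i<\frac45w_i .$$
In row $L$, the matched entry is at least $5w_L/20$, and the others sum to at most $4w_L/20$.

So in every row the unmatched entries total at most $4/5$ of the matched entry. Lemma 4.2 applies with $d_i/\sigma_i\ge a_{ii}/5$. Together with (7) and (4), it gives
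$$\begin{aligned}F(\varphi')-F(\varphi)&\le\ell(D)+(L-1)\log5\\&\le\log(20/w_L)-(\lambda-\log4)L+(L-1)\log5\\&\le(\log80-\lambda)L.\end{aligned}$$

In both cases $F(\varphi')$ is finite, so $\varphi'$ is feasible. ∎

### 4.3 Time Complexity

**Theorem 4.5** *Let $\varepsilon>0$, and let $f$ be $\varepsilon$-M-convex with a domain of finite diameter $r\ge1$. Suppose that an optimal flow exists, of cost $F^*$, and that a feasible flow of cost $F^*+K$ is given. Then* DESCENT *returns a flow of cost at most $F^*+5r\varepsilon$ after $\mathrm O(1+r\log(1+K/\varepsilon))$ iterations. Each iteration uses $\mathrm O(|V|^2)$ evaluations of $f$ and polynomially many arithmetic operations.*

**Proof.** Step 1 removes all negative cycles of flow arcs. Let $p$ be a fitting potential satisfying (3) with $\lambda=\lambda(\varphi)$. For every flow $\psi$, the fitting conditions give
$$\langle\gamma,\psi-\varphi\rangle+\langle p,\partial\psi-\partial\varphi\rangle\ge0 .$$
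Adding the inequality of Lemma 2.2 yields
$$F(\varphi)-F^*\le(\lambda+1)r\varepsilon .$$
This proves the error bound at termination.

If $\lambda>4$, then TRIM gains at least $(\lambda-3)\varepsilon/2\ge(\lambda+1)\varepsilon/10$. The gap to $F^*$ is therefore multiplied by at most $1-1/(10r)$. The gain also exceeds $\varepsilon/2$, so the algorithm stops once the gap is at most $\varepsilon/2$. This bounds the number of iterations.

An iteration builds the auxiliary graph, solves one minimum-cost flow problem and one minimum-ratio cycle problem, and scans $\mathrm O(|V|^2)$ pairs. ∎

The bound is polynomial for set functions, where $r\le|V|$. For general integer domains it is pseudo-polynomial.

## 5 The Proof for the Induction

As in [15], we prove a statement about arbitrary pairs of flows. Let $f^+$ be $\varepsilon$-M-convex, and write $J(\varphi)=\langle\gamma,\varphi\rangle+f^+((\partial\varphi)^+)$.

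**Theorem 5.1** *Let $\varphi,\widetilde\varphi$ be flows of finite cost $J$, with entrance boundaries $y,\widetilde y$ and exit boundaries $x,\widetilde x$. Let $x(u)>\widetilde x(u)$. Then there are an exit $v$ with $x(v)<\widetilde x(v)$ and flows $\varphi',\widetilde\varphi'$, with exit boundaries $x-\chi_u+\chi_v$ and $\widetilde x+\chi_u-\chi_v$, such that*
$$J(\varphi')+J(\widetilde\varphi')\le J(\varphi)+J(\widetilde\varphi)+\varepsilon\|y-\widetilde y\|_1 .$$

Theorem 1.5 follows by taking $J(\varphi)$ and $J(\widetilde\varphi)$ arbitrarily close to $h(x)$ and $h(\widetilde x)$. Here we use that $\|y-\widetilde y\|_1\le2r$ and that there are finitely many choices of $v$.

We first enlarge the network. Add a vertex $o$ and an arc $(o,w)$ for each $w\in V^+$. Extend $\varphi$ and $\widetilde\varphi$ to this arc by $y(w)$ and $\widetilde y(w)$, so that their boundaries vanish on $V^+$. For an integer vector $\psi$ on the enlarged arc set, let $b_\psi$ be its restriction to the new arcs, and put $J(\psi)=\langle\gamma,\psi|_A\rangle+f^+(b_\psi)$.

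Next, reverse every arc on which $\varphi<\widetilde\varphi$, and negate the values carried on it. Boundaries are unchanged, and $J$ and $b_\psi$ continue to refer to the original orientation. We now have $\varphi\ge\widetilde\varphi$ on every arc.

A pair $(\psi',\widetilde\psi')$ lies *inside* $(\psi,\widetilde\psi)$ if, on every arc, both of its values lie between those of $\psi$ and $\widetilde\psi$. An arc is *inverted* in $(\psi,\widetilde\psi)$ if $\psi<\widetilde\psi$ on it. For $s\in V$, an *$s$-pair* is a pair of integer vectors of finite cost that lies inside $(\varphi,\widetilde\varphi)$ and satisfies
$$\partial\psi=\partial\varphi-\chi_u+\chi_s,\qquad\partial\widetilde\psi=\partial\widetilde\varphi+\chi_u-\chi_s .$$
There are finitely many such pairs, and all of them respect the capacities.

Fix $\eta>0$. Put $\mu(a)=\eta$ on the arcs of $G$ and $\mu(a)=\varepsilon/2+\eta$ on the new arcs. Define the penalized cost
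$$\Pi(\psi,\widetilde\psi)=J(\psi)+J(\widetilde\psi)+\langle\mu,\psi-\widetilde\psi\rangle .$$
A *reduction* of an $s$-pair is an $s$-pair inside it that has smaller $\Pi$ and no additional inverted arc. A pair with no reduction is *reduced*. Repeated reductions lead from any $s$-pair to a reduced one.

The next lemma is Shioura's crossover, applied to $\Pi$.

**Lemma 5.2** *If $(\psi,\widetilde\psi)$ is a reduced $s$-pair, then every $s$-pair $(\psi',\widetilde\psi')$ inside it satisfies $\Pi(\psi',\widetilde\psi')\ge\Pi(\psi,\widetilde\psi)$.*

**Proof.** Both $(\psi,\widetilde\psi')$ and $(\psi',\widetilde\psi)$ are $s$-pairs inside $(\psi,\widetilde\psi)$, and neither has an additional inverted arc. Since $\Pi$ is a sum of a function of each component,
$$\Pi(\psi,\widetilde\psi)+\Pi(\psi',\widetilde\psi')=\Pi(\psi,\widetilde\psi')+\Pi(\psi',\widetilde\psi)\ge2\,\Pi(\psi,\widetilde\psi).\qquad∎$$

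**Proof of Theorem 5.1.** We construct distinct vertices $s_0=u,s_1,\dots$ and reduced $s_k$-pairs $Z_k$, each inside its predecessor. The pair $Z_0$ is obtained by reducing $(\varphi,\widetilde\varphi)$. The pair $Z_{k+1}$ is obtained from $Z_k$ by one step, followed by reductions.

A step subtracts 1 from $\psi$ and adds 1 to $\widetilde\psi$ on arcs where $\psi>\widetilde\psi$. It is of one of two kinds.

- A *flow step* uses one arc $(s_k,s_{k+1})$ and lowers $\Pi$.
- A *base step* uses the arcs $(s_k,o)$ and $(o,s_{k+1})$ and lowers $\Pi$ by more than $\varepsilon$.

Suppose that $Z_k=(\psi,\widetilde\psi)$ has been constructed and that $s_k$ is not an exit with $x(s_k)<\widetilde x(s_k)$. We show that the sequence can be extended. Put $d=\psi-\widetilde\psi$.

If $k=0$, then $\partial d(s_k)\ge1$ and no arc is inverted. If $k\ge1$, then $\partial d(s_k)\ge2$. Every inverted arc was used in an earlier step. The only used arc incident to $s_k$ is the one by which we arrived, and $d\ge-1$ on it. In either case, some arc $a$ leaving $s_k$ has $d(a)\ge1$.

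If $a=(s_k,s')$ with $s'\ne o$, perform a flow step on $a$. It produces an $s'$-pair inside $Z_k$ and lowers $\Pi$ by $2\eta$.

If $a=(s_k,o)$, then $b_\psi(s_k)<b_{\widetilde\psi}(s_k)$. By (M-EXC$_\varepsilon$), there is $s'$ with $b_\psi(s')>b_{\widetilde\psi}(s')$ such that passing to
$$b_\psi+\chi_{s_k}-\chi_{s'},\qquad b_{\widetilde\psi}-\chi_{s_k}+\chi_{s'}$$
raises the total cost by at most $\varepsilon$. The result is an $s'$-pair inside $Z_k$. There are two possibilities for the arc joining $o$ and $s'$.

- It is $(o,s')$. Then we have made a base step, because $\Pi$ changes by at most $\varepsilon-4(\varepsilon/2+\eta)<-\varepsilon$.
- It is $(s',o)$. Then the two changes in the penalty cancel, and $\Pi$ rises by at most $\varepsilon$. This arc is inverted in $Z_k$, so an earlier base step left $s'=s_j$ along it. That step lowered $\Pi$ by more than $\varepsilon$. We thus have an $s_j$-pair inside $Z_j$ with smaller $\Pi$, which contradicts Lemma 5.2.

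So a step of one of the two kinds is always available. Since it lowers $\Pi$, Lemma 5.2 also shows that $s'\notin\{s_0,\dots,s_k\}$. We put $s_{k+1}=s'$ and reduce the new pair.

As $V$ is finite, we reach an exit $v$ with $x(v)<\widetilde x(v)$ and a $v$-pair with $\Pi(\psi,\widetilde\psi)\le\Pi(\varphi,\widetilde\varphi)$. Since $\psi-\widetilde\psi\ge-(\varphi-\widetilde\varphi)$,
$$J(\psi)+J(\widetilde\psi)\le J(\varphi)+J(\widetilde\varphi)+2\langle\mu,\varphi-\widetilde\varphi\rangle .$$
The last term tends to $\varepsilon\|y-\widetilde y\|_1$ as $\eta\to0$. There are finitely many pairs, so one of them satisfies the limiting inequality. Its restrictions to the arcs of $G$, in their original orientation, are the required flows. ∎

## 6 Lower Bounds

Throughout this section $\varepsilon>0$.

**Proposition 6.1**

(a) *The constant 3 in (1) cannot be replaced by a number below 1.*

(b) *The gap in Corollary 2.3 can be as large as $r_1\varepsilon_1/4$, for arbitrarily large $r_1$ and with $\varepsilon_2=0$.*

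(c) *Suppose that (M-EXC$_\varepsilon$) is required only when $\|x-y\|_1\le4$, or that the right side of (PT) is multiplied by $e^\varepsilon$. Then the error of every fitting potential of an optimal flow can be $\Omega(|V|\varepsilon)$, even when the domain is an M-convex set.*

**Proof.** Take vertices $u_i,v_i$ for $i\in\mathbf Z/L\mathbf Z$, and arcs $(v_i,u_{i+1})$ with capacity interval $[0,1]$ and weight 0. For a function $q$ with $q(0)=q(L)=0$, define
$$f\Big(\sum_iz_i(\chi_{v_i}-\chi_{u_i})\Big)=q\Big(\sum_iz_i\Big)\qquad(z\in\{0,1\}^L),$$
and let $f=+\infty$ elsewhere. An exchange swaps one coordinate of two vectors $z$, so its error is a difference of two increments of $q$.

The only feasible flows are the constants 0 and 1, and both are optimal. Let $p$ fit the zero flow. Summing around the cycle shows that $\Delta(0;u_i,v_i)+p(u_i)-p(v_i)\le q(1)$ for some $i$.

(a) Take $q(t)=-\varepsilon(1-t/L)$ for $t\ge1$. Its increments differ by at most $\varepsilon$, and $q(1)\to-\varepsilon$ as $L\to\infty$.

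(b) Take $L$ even and $q(t)=-\frac\varepsilon2\min\{t,L-t\}$. Let $f_1=f$, which is $\varepsilon$-M-convex with $r_1=L$. Let $f_2$ be the indicator function of the set of boundaries of flows, which is M-convex. Then $\min(f_1+f_2)=0$. The minimizers of $f_1$ have value $-L\varepsilon/4$, and their barycenter is also the barycenter of $\operatorname{dom}f_2$. Averaging shows that the dual value is at most $-L\varepsilon/4$ for every $p$.

(c) Take $q(t)=-\varepsilon t(L-t)/2$. Consecutive increments differ by $\varepsilon$, so both weakened conditions hold. However, $q(1)=-\varepsilon(L-1)/2$. ∎

**Proposition 6.2** *For every even $r\ge2$, the error $2r\varepsilon$ in Theorem 1.5 cannot be replaced by a number below $r\varepsilon/2$.*

**Proof.** Define $g$ on the vectors $(-\alpha,-\beta,\alpha',\beta')$ with $\alpha,\beta,\alpha',\beta'\in\{0,1\}$ and $\alpha+\beta=\alpha'+\beta'$. Its value is $\varepsilon/2$ if $\alpha+\beta=1$, and 0 otherwise. The six points form three antipodal pairs, with value sums $0,\varepsilon,\varepsilon$. Hence the least exchange error of $g$ is exactly $\varepsilon$.

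Let $f^+$ be the direct sum of $N=r/2$ copies of $g$. It is $\varepsilon$-M-convex, and its domain has diameter $r$. Join the last two vertices of each copy to the first two of the next by two disjoint arcs. Add two exits with arcs into the first copy, and two exits with arcs from the last copy, in the same way. All arcs have capacity interval $[0,1]$ and weight 0.

Every copy carries the same number of units, so $h(x)=Ng(-x)$. The least exchange error of $h$ is $N\varepsilon$. ∎

**Proposition 6.3** *In the setting of Theorem 4.5, any algorithm that attains an error below $r\varepsilon/4$ with probability at least $1/2$ needs at least $e^{r/8}/2-1$ evaluations in the worst case.*

**Proof.** Let $B$ be a uniformly random $r$-subset of a set of size $2r$. On the $r$-subsets $X$, put
$$f(\chi_X)=-\varepsilon\max\{0,\ |X\cap B|-3r/4\}.$$
An exchange preserves the sum of the two intersection sizes and changes each by at most 1. So $f$ is $\varepsilon$-M-convex, and its minimum is $-r\varepsilon/4$. To make its minimization a flow problem, add a vertex whose boundary is fixed to $-r$, with an arc into it from every element.

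By Hoeffding's inequality for sampling without replacement [9], a fixed $X$ has nonzero value with probability at most $e^{-r/8}$. Fix the random choices of an algorithm that makes $N$ evaluations, and consider its run when all answers on $r$-subsets are zero. It can succeed only if one of the $N$ queried sets or the output of this run has nonzero value. This has probability at most $(N+1)e^{-r/8}$. ∎

Finally, an $\varepsilon$-M-convex function need not lie within $\mathrm O(r\varepsilon)$ of an M-convex one, so our upper bounds do not follow from uniform approximation. In rank two this is the known logarithmic loss in Gromov's tree approximation [8].

To see it, take the pairs from $\{0,\dots,N,\infty\}$, with $f(ij)=-\varepsilon\log_2|i-j|$ and $f(i\infty)=0$. Ptolemy's inequality shows that $f$ is $\varepsilon$-M-convex. Let $g$ be M-convex on the same domain with $|f-g|\le K$. Then $d(i,j)=g(i\infty)+g(j\infty)-g(ij)$ satisfies $d(i,k)\le\max\{d(i,j),d(j,k)\}$. Hence
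$$\varepsilon\log_2N-3K\le d(0,N)\le\max_id(i,i+1)\le3K.$$
Thus $K\ge\frac\varepsilon6\log_2N$, although the diameter is only 2.
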